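\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\PP}}
\newcommand{\Op}{O_{\PP}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}

\title{Efficient Inference for Constant Learning Rate SGD:\\ Bias and the Information in the Burn-in}
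\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the true optimizer can be estimated from one run of constant learning rate stochastic gradient descent (SGD), with $n$ iterations, learning rate $\gamma=cn^{-a}$ and an arbitrary fixed initialization. Bias and the initialization effect are usually treated as competing errors, and the second is removed by discarding a burn-in. We show that the burn-in contains information that removes the first. For every initialization and smoothness order $s>1/a$, and all but finitely many $a$, we identify the exact local asymptotic minimax covariance. It is determined by the polynomial gradient fields that nearly vanish along the gradient flow from the initial point. An estimator computed from the iterates by a convex program attains the bound. It satisfies a functional central limit theorem (FCLT) under any $p>2$ noise moments and gives simultaneous confidence intervals without Hessians. For generic problems whose Hessian has condition number $\kappa$, the sharp threshold for attaining the Polyak--Ruppert covariance is $a=1/\max\{2,\,3-2\kappa/s\}$. As $s$ grows this tends to $1/3$, so one run covers the range previously reached by Richardson--Romberg extrapolation of two. Between the threshold and $a=1/2$, discarding the burn-in multiplies the best attainable covariance by at least $3/2$ in every direction, and by at least $(d+8)/6$ on average in dimension $d$.
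\end{abstract}

\section{Introduction}
Constant learning rate SGD is a standard method for finding the minimizer $\theta^*\in\R^d$ of a smooth and strongly convex objective $G(\theta)=\E[g(\theta,X)]$. From a starting point $\theta_0$ and i.i.d.\ data $X_1,X_2,\ldots$ it computes
\begin{equation}\label{eq:sgd}
\theta_k=\theta_{k-1}-\gamma\nabla g(\theta_{k-1},X_k).
\end{equation}
We take $\gamma=cn^{-a}$, fixed within a run of about $n$ iterations, and study inference on $\theta^*$ from the iterates. The benchmark is the covariance $\Sigma=A^{-1}SA^{-1}$ of \citet{PJ}, where $A$ is the Hessian and $S$ the gradient noise covariance at $\theta^*$.

\citet{KW} show that the normalized accumulated errors contain a bias of order $\sqrt n\gamma$ and an initialization term of order $1/(\sqrt n\gamma)$, which cannot both be small. They recover a centered limit with covariance $\Sigma$ in two ways. For $a>1/2$ they discard a burn-in. For $1/3<a<1/2$ they use Richardson--Romberg extrapolation, which needs a second run on the same data. Two questions remain. What is the best possible inference from the one run that was actually made? Is anything lost when its burn-in is discarded?

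We answer both. Theorems~\ref{thm:lower} and~\ref{thm:fclt} give a lower bound for all estimators and an estimator that attains it. The optimal covariance depends on $\theta_0$, although the iterates forget $\theta_0$ after a vanishing fraction of the run. Corollary~\ref{cor:threshold} gives the resulting sharp learning rate threshold, and Theorem~\ref{thm:discard} shows that discarding the burn-in can cost a factor proportional to the dimension.

The following heuristic explains the mechanism. After the burn-in, the run provides $n$ noisy gradients at distance about $\sqrt\gamma$ from $\theta^*$. A term of degree $j$ in the Taylor expansion of $\nabla G$ therefore starts to matter when its coefficient has size
\begin{equation}\label{eq:eps}
\eps_j=n^{-1/2}\gamma^{-j/2}.
\end{equation}
Terms of even degree cause bias, and estimating them from these gradients adds variance. The burn-in reveals $\nabla G$ along one curve, the gradient flow, with error about $\sqrt\gamma$. Exactly one degree $D$ satisfies $\sqrt\gamma\ll\eps_D\lesssim1$, so the initialization acts on one homogeneous layer of the expansion. The problem is to decide which part of this layer can be recovered from noisy values on a curve. The answer can be all of it, even when $d\ge2$, because different monomials decay along the flow at different exponential rates.

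\subsection{Related work}
The closest work is \citet{KW}. We use their setting and the form of their simultaneous intervals, together with the linearization of \citet{WLLW}. Extrapolation across learning rates is developed by \citet{DDB}, \citet{Shesh} and \citet{LLRW}, with two or more runs. These papers analyze particular averages and do not give lower bounds over all estimators.

\citet{DR} prove that $\Sigma$ is locally minimax optimal when the data are observed. \citet{BNS}, adapting a construction of Ni and Huo, give lower bounds for estimating the limiting variance when only a decreasing step size trajectory is observed. Our observation model is of the same kind, but our target is $\theta^*$.

Regression on the design points of a stochastic approximation is an old idea \citep{LR,JTW}, as is root finding under a passive design \citep{Tsy}. That terms of even degree inflate the variance of a polynomial fit is also well known \citep{FG}. This accounts for the case $\theta_0=\theta^*$, which serves here only as a baseline. The proofs use H\'ajek--Le Cam theory \citep{VW}, convergence of constrained minimizers in the manner of \citet{Geyer}, Poincar\'e--Dulac expansions and the linearization theorem of \citet{Stern}, and an extension from a curve in the manner of \citet{Whit}. Our contribution is the exact description of the information in the transient. We know of no earlier efficiency bound for SGD that depends on the initialization.

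\section{Assumptions and notation}
Write $\Delta_k=\theta_k-\theta^*$. The initialization is fixed, so all results are quenched. We use $|\cdot|$ for the Euclidean norm of a vector or of the coefficients of a polynomial, and $\|\cdot\|_p$ for the $L^p$ norm. Constants $C$ may depend on the problem and on $\theta_0$, but not on $n$. Let
\[
A=\nabla^2G(\theta^*),\qquad Z_k=\nabla g(\theta^*,X_k),\qquad S=\E Z_1Z_1^\top,\qquad A\Gamma+\Gamma A=S.
\]

\begin{assumption}\label{a1}
$G$ is $C^2$ and $\mu$-strongly convex, the $X_k$ are i.i.d., and $\E\nabla g(\theta,X)=\nabla G(\theta)$.
\end{assumption}
\begin{assumption}\label{a2}
For some $p>2$, $\|Z_1\|_p<\infty$ and $\|\nabla g(\theta,X)-\nabla g(\theta',X)\|_p\le L|\theta-\theta'|$ for all $\theta,\theta'$. Moreover $S\succ0$.
\end{assumption}
\begin{assumption}\label{a3}
$\gamma=cn^{-a}$ with $c>0$ and $0<a<1$. For an integer $s>1/a$, the derivative $\nabla^sG$ exists and is Lipschitz near $\theta^*$.
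\end{assumption}
The burn-in and extrapolation results of \citet{KW} use smoothness $s=2$ and $s=3$ respectively. Put
\[
D=\lfloor1/a\rfloor,\qquad\beta=s(D+1-1/a)\in(0,s],\qquad\ell=\log n,\qquad b=\lceil\ell^2/\gamma\rceil,\qquad h=\gamma^{1/(2s)}.
\]
We observe $\theta_0,\ldots,\theta_{b+n}$ and call the first $b=o(n)$ steps the burn-in. The gradient flow is the solution of $\dot x(t)=-\nabla G(\theta^*+x(t))$ with $x(0)=\Delta_0$.

Let $\cG_j$ be the space of gradients of real polynomials of degree at most $j+1$ on $\R^d$. For a polynomial field $F$, let $F_j$ be its homogeneous part of degree $j$. With $\nu=N(0,\Gamma)$, set $\langle P,P'\rangle=\int P^\top S^{-1}P'\,d\nu$. For a finite dimensional space $\cV$ of polynomial fields with orthonormal basis $(\varphi_i)$, define
\[
\Sigma(\cV)=A^{-1}\Big(\sum_i\varphi_i(0)\varphi_i(0)^\top\Big)A^{-1}.
\]
This matrix does not depend on the basis and increases with $\cV$. The constant fields give $\Sigma(\cG_0)=\Sigma$, and their orthogonal complement consists of the fields with mean zero. Hence, for $\cV\supset\cG_0$,
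\begin{equation}\label{eq:iff}
\Sigma(\cV)=\Sigma\quad\Longleftrightarrow\quad\int P\,d\nu=P(0)\ \text{ for all }P\in\cV.
\end{equation}
In particular $\Sigma(\cG_1)=\Sigma$. Lemma~\ref{lem:hermite} gives $\Sigma(\cG_j)$ in closed form.

\section{The efficiency bound: bias and initialization}
For $q>0$ define the linear space
\[
\cI(q)=\Big\{F_D:\ F\in\textstyle\bigcup_j\cG_j,\ \ F_j=0\text{ for }j<D,\ \ |F(x(t))|=O(|x(t)|^q)\text{ as }t\to\infty\Big\}.
\]
Its elements are the terms of degree $D$ that higher order terms can hide, to order $q$, along the flow. If $q\le D$ or $\theta_0=\theta^*$, it contains every homogeneous gradient field of degree $D$. The efficient covariance will be
\begin{equation}\label{eq:star}
\Sigma_*=\Sigma(\cV_*),\qquad\cV_*=\cG_{D-1}\oplus\cI(\beta).
\end{equation}

\begin{assumption}\label{a4}
$\cI(q)$ is constant for $q$ in a neighborhood of $\beta$.
\end{assumption}
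The spaces $\cI(q)$ decrease in $q$ and have bounded dimension. For given $G$, $\theta_0$ and $s$, Assumption~\ref{a4} therefore excludes only finitely many $a$.

For the lower bound we use the \emph{Gaussian model} $\nabla g(\theta,X)=\nabla(G+U)(\theta)+X$, with $X\sim N(0,S)$ and $U$ unknown. Let $\PP_U$ be the law of the run and $\theta^*_U$ the minimizer of $G+U$. A \emph{perturbation} is a sequence $U_n\in C_c^\infty(\R^d)$ with $\|U_n\|_{C^{s+1}}\to0$. It is a \emph{local alternative} if $\PP_{U_n}$ and $\PP_0$ are mutually contiguous. An estimator $\tilde\theta_n$ is any measurable function of the run. It is \emph{regular} if $\sqrt n(\tilde\theta_n-\theta^*_{U_n})$ has the same limit law under every local alternative. A \emph{loss} is a bounded continuous function $\mathcal L\ge0$ with convex symmetric sublevel sets.

\begin{theorem}[Quenched efficiency bound]\label{thm:lower}
Suppose Assumptions~\ref{a1}--\ref{a4} hold, $G$ is $C^\infty$ near $\theta^*$, and either $1/a\notin\mathbb N$ or $\cI(\beta)=\{0\}$. Then for every estimator and every loss,
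\begin{equation}\label{eq:lam}
\sup_{\mathcal U}\ \liminf_{n\to\infty}\ \max_{(U_n)\in\mathcal U}\E_{U_n}\mathcal L\big(\sqrt n(\tilde\theta_n-\theta^*_{U_n})\big)\ \ge\ \E\,\mathcal L\big(N(0,\Sigma_*)\big),
\end{equation}
where $\mathcal U$ ranges over finite sets of local alternatives. The limit law of every regular estimator is the convolution of $N(0,\Sigma_*)$ with another law.
\end{theorem}
\begin{proof}[Proof outline]
The full proof is in Appendix~\ref{app:lower}. For each $P\in\cV_*$ we construct a perturbation whose gradient is close to $n^{-1/2}P((\theta-\theta^*)/\sqrt\gamma)$ near $\theta^*$. Its part of degree $D$ is large enough to be detected during the burn-in. We hide this part by subtracting, outside a ball of radius $h$, a function with the same values and gradients along the flow. The exponent $\beta$ is the vanishing order beyond which this correction is small in $C^{s+1}$.
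\end{proof}

\section{An efficient estimator and its FCLT}
The gradients $H_k=(\theta_k-\theta_{k+1})/\gamma$ are known from the iterates. Let $\sigma$ be the smallest index such that $|\theta_k-\theta_b|\le h$ for all $\sigma\le k\le b$. The fields compatible with the burn-in form the compact convex set
\[
\cF=\Big\{f\in\cG_{s-1}:\ |f(\theta_b+\cdot)|\le\ell,\ \ \max_{\sigma\le j<b}\Big|\gamma\sum_{k=j}^{b-1}\{H_k-f(\theta_k)\}\Big|\le\ell^4\sqrt\gamma\Big\}.
\]
For $m\le n$ let $\widehat S_m=m^{-1}\sum_{k=b}^{b+m-1}H_kH_k^\top$ and $w_k=\mathbf1\{|\theta_k-\theta_b|\le\ell\sqrt\gamma\}$, and define
\begin{equation}\label{eq:est}
\hat f_m\in\operatorname*{argmin}_{f\in\cF}\sum_{k=b}^{b+m-1}w_k\big|\widehat S_m^{-1/2}\{H_k-f(\theta_k)\}\big|^2.
\end{equation}
The estimator $\hat\theta_m$ is the unique zero of $\hat f_m$ in the ball $|\theta-\theta_b|\le\ell\sqrt\gamma$. If any step is undefined we set $\hat\theta_m=\theta_b$. The construction uses only the iterates, $\gamma$ and $s$. It does not require knowledge of $\cI(\beta)$.

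\begin{theorem}[Efficient FCLT]\label{thm:fclt}
Under Assumptions~\ref{a1}--\ref{a4}, for every $\tau\in(0,1)$,
\begin{equation}\label{eq:fclt}
\frac{\lfloor nt\rfloor}{\sqrt n}\big(\hat\theta_{\lfloor nt\rfloor}-\theta^*\big)\Rightarrow\Sigma_*^{1/2}B(t)\quad\text{in }D([\tau,1],\R^d),
\end{equation}
where $B$ is standard Brownian motion. In the Gaussian model, \eqref{eq:fclt} also holds under every local alternative, with $\theta^*_{U_n}$ in place of $\theta^*$. Thus $\hat\theta_n$ is regular and attains equality in \eqref{eq:lam}.
\end{theorem}
\begin{proof}[Proof outline]
The full proof is in Appendix~\ref{app:upper}. After centering and rescaling, the random set $\cF$ converges to the linear space $\cV_*$. This rests on Lemma~\ref{lem:stable}, which bounds the distance from $F_D$ to $\cI(q)$ by integrals of $F$ along the flow. The fit \eqref{eq:est} is then asymptotically a least squares fit in $\cV_*$ with design $\nu$.
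\end{proof}

\section{Burn-in and the learning rate threshold}\label{sec:generic}
In this section Assumptions~\ref{a1}--\ref{a3} hold and $G$ is $C^\infty$ near $\theta^*$. We use coordinates in which $A=\diag(\lambda_1,\ldots,\lambda_d)$ with $\lambda_1\le\cdots\le\lambda_d$, and put $\kappa=\lambda_d/\lambda_1$. For a nonzero multi-index $\alpha$ let
\[
q(\alpha)=\frac1{\lambda_1}\Big(\sum_i\alpha_i\lambda_i-\max_{i:\alpha_i>0}\lambda_i\Big).
\]

\begin{theorem}[Generic initialization]\label{thm:generic}
Suppose $\lambda_1,\ldots,\lambda_d$ are linearly independent over $\mathbb Q$. For Lebesgue almost every $\theta_0$, and for every $\theta_0\ne\theta^*$ when $d=1$, the following hold.
\begin{enumerate}
\item[(i)] $\cI(q)=\operatorname{span}\{\nabla y^\alpha:\ \sum_i\alpha_i=D+1,\ q(\alpha)\ge q\}$ for all $q>0$.
\item[(ii)] If $\beta>D\kappa$, then $\Sigma_*=\Sigma(\cG_{D-1})$, and in the Gaussian model \eqref{eq:fclt} holds with centering $\theta^*_{U_n}$ under every perturbation, contiguous or not.
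\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
In the setting of Theorem~\ref{thm:generic}, let $a\le1/2$. If
\[
1/a<3-2\kappa/s,
\]
then $\Sigma_*=\Sigma$, and $\sqrt n(\hat\theta_n-\theta^*_{U_n})\Rightarrow N(0,\Sigma)$ under every perturbation. If $1/a>\max\{2,\,3-2\kappa/s\}$, then no regular estimator has limit law $N(0,\Sigma)$.
\end{corollary}

At the scaling $\gamma=c/\sqrt n$, where the FCLT of \citet{KW} contains both a bias and an initialization term, one run thus removes both without any loss of efficiency once $s>2\kappa$. For $a\le1/3$, no amount of smoothness gives the covariance $\Sigma$. The next result shows that the burn-in is necessary.

\begin{theorem}[The cost of discarding the burn-in]\label{thm:discard}
Let $a<1/2$ and let $\theta_0$ be arbitrary. Suppose $\tilde\theta_n$ uses only the iterates $\theta_k$ with $k\ge3\log(1/\gamma)/(\mu\gamma)$. Then \eqref{eq:lam} holds with $\Sigma(\cG_2)$ in place of $\Sigma_*$, where $\mathcal U$ now ranges over finite sets of perturbations. Moreover,
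\[
\Sigma(\cG_2)\succeq\tfrac32\Sigma,\qquad\frac1d\tr\{\Sigma^{-1}\Sigma(\cG_2)\}\ge\frac{d+8}6.
\]
\end{theorem}
The proofs of these three results are in Appendix~\ref{app:generic}.

\section{Estimation}
The matrix $\Sigma_*$ can be estimated without identifying $\cI(\beta)$. Let $e_1,\ldots,e_d$ be the standard basis. Let $\hat f^{(j)}$ minimize over $\cF$ the criterion in \eqref{eq:est} at $m=n$, minus $2\sqrt n\,e_j^\top f(\hat\theta_n)$. Let $\widehat K$ be the matrix with columns $\sqrt n(\hat f^{(j)}-\hat f_n)(\hat\theta_n)$, and put
\[
\widehat A=\nabla\hat f_n(\hat\theta_n),\qquad\widehat\Sigma=\widehat A^{-1}\widehat K\widehat A^{-1}.
\]

\begin{theorem}[Simultaneous confidence intervals]\label{thm:ci}
Under Assumptions~\ref{a1}--\ref{a4}, $\widehat\Sigma\to\Sigma_*$ in probability. Fix $v\ne0$ and $\tau,\delta\in(0,1)$, and let $c_{\tau,\delta}$ be the $(1-\delta)$ quantile of $\sup_{\tau\le t\le1}|B_1(t)|/\sqrt t$. Then the intervals
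\[
v^\top\hat\theta_m\pm c_{\tau,\delta}\sqrt{v^\top\widehat\Sigma v/m},\qquad\lceil\tau n\rceil\le m\le n,
\]
all contain $v^\top\theta^*$ with probability tending to $1-\delta$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\section{Some examples}
\paragraph{One dimension.} If $d=1$ and $\theta_0\ne\theta^*$, then $\cI(q)=\{0\}$ exactly when $q>D$. With a Lipschitz third derivative ($s=3$), the threshold is $a=3/7$. The optimal variance is $S/A^2$ for $3/7<a\le1/2$ and $\frac32S/A^2$ for $1/3<a<3/7$. The heavy tailed logistic regression of \citet{KW}, started at zero, has a $C^\infty$ objective. There one run attains $S/A^2$ for every $a\in(1/3,1/2]$, on choosing $s>2/(3-1/a)$.

\paragraph{A resonant problem.} Let $G(\theta)=|\theta|^2/2$, $S=I_d$, $d\ge2$, $\theta_0=e_1$, $1/3<a<1/2$ and $\beta>2$. The flow is a ray, and $\cI(\beta)$ is spanned by the gradients of the cubic monomials $y^\alpha$ with $\alpha_1\le1$. Lemma~\ref{lem:hermite} gives
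\[
\Sigma_*=\tfrac16\diag(d+5,\ d+7,\ \ldots,\ d+7),
\]
against $\frac16(d+8)I_d$ without the burn-in. So the genericity condition in Theorem~\ref{thm:generic} cannot simply be dropped.

\section{Discussion}
Bias and initialization compete as errors of the average, but the initial transient also measures the derivatives that cause the bias. Formula \eqref{eq:star} says exactly how much this is worth.

The results have limits. The lower bounds concern an analyst who sees the iterates and does not know $g$, and they use Gaussian noise as the least favorable case. The bounds are not matched at the finitely many exponents excluded by Assumption~\ref{a4}, or when $1/a$ is an integer and $\cI(\beta)\ne\{0\}$. The theory is asymptotic in fixed dimension, and the logarithmic tuning was chosen to simplify the proofs. Convergence may be slow when $\kappa$ is large or the spectrum is nearly resonant. Finite sample tuning and adaptation to $s$ are natural next steps.

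\appendix
\section{Polynomials along the gradient flow}\label{app:flow}
In all appendices we translate so that $\theta^*=0$ and take $n$ large. Let $f^*\in\cG_{s-1}$ be the Taylor polynomial of $\nabla G$ at $0$, and let $R(y)=\nabla G(y)-Ay$. Since $\nabla G$ is $L$-Lipschitz, Assumption~\ref{a3} gives $|\nabla G(y)-f^*(y)|\le C|y|^s$ and $|R(y)|\le C|y|^2$ for all $y$. From \eqref{eq:eps},
\begin{equation}\label{eq:scales}
h^s=\sqrt\gamma,\qquad\eps_D\asymp h^{s-\beta},\qquad\eps_j\le\sqrt\gamma\,\eps_D\ \ (j<D),\qquad\eps_j^{-1}\le Ch^\beta\ \ (j>D).
\end{equation}

In this appendix $\Delta_0\ne0$. Then $|x(t)|$ is decreasing and $e^{-Lt}|\Delta_0|\le|x(t)|\le e^{-\mu t}|\Delta_0|$. An \emph{exponential polynomial} is a finite linear combination of functions $t^je^{-rt}$, with integers $j\ge0$ and real \emph{rates} $r\ge0$.

\begin{lemma}[Expansion of the flow]\label{lem:expand}
There are $\lambda>0$ and $v\ne0$ with $Av=\lambda v$ and $e^{\lambda t}x(t)\to v$. For every $N<s$ there is an exponential polynomial $E$ with $x(t)=E(t)+O(e^{-N\lambda t})$. If $G$ is $C^\infty$ near $0$, this holds for every $N$.
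\end{lemma}
\begin{proof}
Suppose $\dot y=-Ay+E_1+O(e^{-rt})$, where $E_1$ is an exponential polynomial. Then $y=E_2+O((1+t)e^{-rt})$ for an exponential polynomial $E_2$, and $E_2=e^{-At}u$ for some $u$ if $E_1=0$. To see this, diagonalize $A$ and use variation of constants, integrating the remainder from $\infty$ for eigenvalues below $r$ and from $0$ for the others.

Let $\lambda=\sup\{r:x(t)=O(e^{-rt})\}\in[\mu,L]$. Since $\dot x=-Ax-R(x)$ and $R$ is quadratically small, $x(t)=e^{-At}u+O(e^{-3\lambda t/2})$. By the definition of $\lambda$, the smallest eigenvalue present in $u$ is $\lambda$. This proves the first claim.

Now suppose $x=E+O(e^{-N\lambda t})$ with $N\ge1$, which holds with $E=0$ and $N=1$. The polynomial $R^*(y)=f^*(y)-Ay$ has no terms of degree below two, so
\[
R(x)=R^*(E)+O(e^{-(N+1)\lambda t}+e^{-s\lambda t}).
\]
The first paragraph gives an expansion for every exponent below $\min(N+1,s)$, and induction finishes the proof. For $C^\infty$ objectives, $s$ can be taken arbitrarily large.
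\end{proof}

\begin{lemma}[Stability inequality]\label{lem:stable}
Let $0<q<q'<N<s$. For all $F\in\cG_{s-1}$ and $T\ge0$,
\[
\dist(F_D,\cI(q))\le C\sum_{j<D}|F_j|+Ce^{q'\lambda T}\Big\{\sup_{0\le u\le1}\Big|\int_T^{T+u}F(x(t))\,dt\Big|+|F|e^{-N\lambda T}\Big\}.
\]
\end{lemma}
\begin{proof}
Take $E$ from Lemma~\ref{lem:expand} and let $E_F=F\circ E$. Then $E_F$ is linear in $F$, and
\begin{equation}\label{eq:EF}
|F(x(t))-E_F(t)|\le C|F|e^{-N\lambda t},\qquad t\ge0.
\end{equation}
All $E_F$ lie in the finite dimensional space $\mathcal W$ generated by the functions $t^je^{-rt}$, with $j$ bounded and $r$ in a fixed finite set. This space is invariant under the shifts $\Theta_TY=Y(T+\cdot)$ for $T\in\R$, and $\|Y\|=\sup_{0\le u\le1}|\int_0^uY|$ is a norm on it. Let $\Pi$ be the projection of $\mathcal W$ that keeps the terms with rate below $q'\lambda$. It commutes with shifts, and $\|\Theta_{-T}\|\le Ce^{q'\lambda T}$ on its range. Hence
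\[
\|\Pi E_F\|=\|\Theta_{-T}\Pi\Theta_TE_F\|\le Ce^{q'\lambda T}\|\Theta_TE_F\|.
\]
By \eqref{eq:EF}, this is bounded by the second term in the lemma.

If $\Pi E_F=0$, then \eqref{eq:EF} gives $|F(x(t))|=O(e^{-q\lambda t})=O(|x(t)|^q)$. So the linear map $F\mapsto F_D\bmod\cI(q)$ vanishes on the kernel of $F\mapsto(F_0,\ldots,F_{D-1},\Pi E_F)$, and it factors through this second map. All spaces are finite dimensional, so
\[
\dist(F_D,\cI(q))\le C\Big(\sum_{j<D}|F_j|+\|\Pi E_F\|\Big).\qedhere
\]
\end{proof}

\begin{lemma}[Extension from the flow]\label{lem:extend}
Let $G$ be $C^\infty$ near $0$ and let $q\ge1$. Let $u$ be a polynomial with $u(0)=0$ and $|\nabla u(x(t))|=O(|x(t)|^q)$. Then there are $r_0>0$ and a smooth function $V$ on $\{0<|y|<r_0\}$ such that $V=u$ and $\nabla V=\nabla u$ at every point of the flow in this set, and
\[
|\nabla^jV(y)|\le C_j|y|^{q+1-j}\qquad\text{for all }j\ge0.
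\]
\end{lemma}
\begin{proof}
We first show that if $\phi$ is smooth near $0$ and $\phi(x(t))=O(e^{-rt})$ with $r>0$, then all time derivatives of $\phi(x(t))$ are $O(e^{-rt})$. The first derivative is $\psi(x(t))$, where $\psi=-\nabla G^\top\nabla\phi$ is smooth and $\psi(0)=0$. By Taylor's formula and Lemma~\ref{lem:expand}, $\psi(x(t))=Y(t)+O(e^{-rt})$ for an exponential polynomial $Y$ with positive rates. Integration shows that $\int_t^\infty Y=O(e^{-rt})$. An exponential polynomial with this bound consists of a multiple of $e^{-rt}$ and terms of larger rate, so its derivative obeys the same bound. Thus $\psi(x(t))=O(e^{-rt})$, and we can iterate.

Let $e=v/|v|$ and $\rho(t)=e^\top x(t)$. Then $\rho\sim|x|\sim|v|e^{-\lambda t}$ and $\dot\rho=-\lambda\rho+O(\rho^2)$. So for a large $t_0$, the flow after time $t_0$ is a smooth curve $\pi(\rho)$, $0<\rho\le r_0:=\rho(t_0)$, with $e^\top\pi(\rho)=\rho$ and $|\pi(\rho)|\le2\rho$. It contains every point of the flow with $|y|<r_0$.

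We have $\rho\,d/d\rho=(\rho/\dot\rho)\,d/dt$, and by the first paragraph all time derivatives of $\rho/\dot\rho$ are bounded. It follows that
\[
\pi^{(j)}=O(\rho^{1-j}),\qquad(\nabla u\circ\pi)^{(j)}=O(\rho^{q-j}),\qquad(u\circ\pi)^{(j)}=O(\rho^{q+1-j}).
\]
The last bound uses $(u\circ\pi)'=\nabla u(\pi)^\top\pi'$ and $u(0)=0$.

Let $\zeta$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/3,\infty)$. With $\rho=e^\top y$, set
\[
V(y)=\zeta(\rho/|y|)\big\{u(\pi(\rho))+\nabla u(\pi(\rho))^\top(y-\pi(\rho))\big\},
\]
and $V(y)=0$ where the first factor vanishes. On the support of $V$ we have $\rho\asymp|y|$, so Leibniz' rule gives the derivative bounds. Near the curve the first factor equals $1$. The partial derivative of the braces in $\rho$ is $(\nabla u\circ\pi)'(\rho)^\top(y-\pi(\rho))$, which vanishes on the curve. Hence $V=u$ and $\nabla V=\nabla u$ there.
\end{proof}

\section{The burn-in and the stationary design}\label{app:sgd}
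Let $\xi_{k+1}=H_k-\nabla G(\theta_k)$, $M_k=\gamma\sum_{j\le k}\xi_j$ and $z_k=\Delta_k/\sqrt\gamma$. Both $\xi_k$ and $\xi_k-Z_k$ are martingale differences, and the conditional second moment of $\xi_k-Z_k$ is at most $L^2|\Delta_{k-1}|^2$. Expanding the square in \eqref{eq:sgd} gives
\[
\E|\Delta_k|^2\le(1-2\mu\gamma+2L^2\gamma^2)\E|\Delta_{k-1}|^2+2\gamma^2\tr S,
\]
and therefore
\begin{equation}\label{eq:mom}
\E|\Delta_k|^2\le C(e^{-\mu\gamma k}+\gamma).
\end{equation}

\begin{lemma}[Tracking the flow]\label{lem:track}
We have $\big\|\max_{k\le b}|\Delta_k-x(k\gamma)|\big\|_2\le C\ell\sqrt\gamma$. The event
\[
\Omega_n=\Big\{\max_{k\le b}\big(|M_k|+|\Delta_k-x(k\gamma)|\big)\le\ell^{3/2}\sqrt\gamma,\ \ |z_b|\le\ell/4\Big\}
\]
is determined by the burn-in and has probability tending to one.
\end{lemma}
\begin{proof}
Doob's inequality and \eqref{eq:mom} give $\|\max_{k\le b}|M_k|\|_2\le C\gamma\sqrt b\le C\ell\sqrt\gamma$. The sequence $y_k=\Delta_k+M_k$ satisfies $y_k=y_{k-1}-\gamma\nabla G(y_{k-1}-M_{k-1})$. The points $x(k\gamma)$ satisfy the same recursion with $M=0$, up to an error $O(\gamma^2)$ per step. The map $y\mapsto y-\gamma\nabla G(y)$ is $(1-\mu\gamma)$-Lipschitz, so
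\[
\max_{k\le b}|y_k-x(k\gamma)|\le C\big(\max_{k\le b}|M_k|+\gamma\big).
\]
This proves the first claim. The second follows from Markov's inequality and \eqref{eq:mom}.
\end{proof}

On $\Omega_n$ we have $\mathbf1\{|z_k|\le\ell/2\}\le w_k\le\mathbf1\{|z_k|\le2\ell\}$. For a polynomial field $P$, not necessarily a gradient, define
\[
W_m(P)=\frac1{\sqrt n}\sum_{k=b}^{b+m-1}w_kP(z_k)^\top S^{-1}\xi_{k+1}.
\]

\begin{lemma}[Design and score]\label{lem:design}
For every real polynomial $u$,
\begin{equation}\label{eq:design}
\max_{m\le n}\Big|\frac1n\sum_{k=b}^{b+m-1}w_ku(z_k)-\frac mn\int u\,d\nu\Big|=\op(1).
\end{equation}
For any finite orthonormal family $(\varphi_i)$ of polynomial fields, $(W_{\lfloor nt\rfloor}(\varphi_i))_i$ converges weakly to a standard Brownian motion. Also $\max_{\lfloor\tau n\rfloor\le m\le n}|\widehat S_m-S|=\op(1)$.
\end{lemma}
\begin{proof}
With $Q=I_d-\gamma A$, the linearization of \citet{WLLW} reads
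\[
\Delta_k=-\gamma\sum_{j\le k}Q^{k-j}Z_j+Q^k\Delta_0-\gamma\sum_{j\le k}Q^{k-j}R(\Delta_{j-1})-\gamma\sum_{j\le k}Q^{k-j}(\xi_j-Z_j).
\]
Let $\eta_k=k\gamma e^{-\mu\gamma k}+\gamma$. By \eqref{eq:mom}, the third term has $L^1$ norm at most $C\eta_k$, and the fourth has second moment at most $C\gamma\eta_k$. For $k\ge b$ the last three terms are thus $O(\gamma)$ in $L^1$.

Let $\bar Z_j$ be $Z_j\mathbf1\{|Z_j|\le\gamma^{-1/2}\}$ minus its mean, and let $\bar z_k=-\sqrt\gamma\sum_{j\le k}Q^{k-j}\bar Z_j$. Since $\E|Z_j-\bar Z_j|^2\le C\gamma^{(p-2)/2}$, there is $\delta>0$ with
\[
\E|z_k-\bar z_k|\le C\gamma^{2\delta},\qquad k\ge b.
\]
For $r\ge2$ we have $\E|\bar Z_j|^r\le C_r\gamma^{1-r/2}$. Rosenthal's inequality then bounds every moment of $\bar z_k$, uniformly in $k$ and $n$. Therefore the event $\{|z_k-\bar z_k|\le\gamma^\delta,\ |\bar z_k|\le\ell/4\}$ fails with probability $O(\ell^{-r})$ for every $r$.

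On the intersection of this event with $\Omega_n$, we have $w_k=1$ and $|u(z_k)-u(\bar z_k)|\le C\ell^C\gamma^\delta$. On the rest of $\Omega_n$ we use $|w_ku(z_k)|\le C\ell^C$, and Cauchy--Schwarz for $u(\bar z_k)$. This gives
\begin{equation}\label{eq:replace}
\sup_{k\ge b}\E\big[\mathbf1_{\Omega_n}|w_ku(z_k)-u(\bar z_k)|\big]\to0.
\end{equation}

Uniformly in $k\ge b$, the covariance of $\bar z_k$ tends to $\int_0^\infty e^{-At}Se^{-At}dt=\Gamma$, and the $p$th absolute moments of its summands add up to $O(\gamma^{p/2-1})$. Lyapunov's theorem and the moment bounds give $\E u(\bar z_k)\to\int u\,d\nu$, uniformly in $k\ge b$. For $j\le k$, the vector $z'=\bar z_k-Q^{k-j}\bar z_j$ is independent of $\bar z_j$, so
\[
|\operatorname{cov}(u(\bar z_j),u(\bar z_k))|\le\|u(\bar z_j)\|_2\,\|u(\bar z_k)-u(z')\|_2\le Ce^{-\mu\gamma(k-j)}.
\]
Thus $n^{-1}\sum_{k=b}^{b+m-1}u(\bar z_k)$ has variance $O(1/(n\gamma))$. With \eqref{eq:replace}, this proves convergence at $m=\lfloor nt\rfloor$ for each $t$. If $u\ge0$, the sums are monotone in $m$, so the convergence is uniform. Every polynomial is a difference of two squares, and \eqref{eq:design} follows.

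Next multiply $W_m$ by $\mathbf1_{\Omega_n}$, which keeps it a martingale. By Doob's inequality, replacing $\xi_{k+1}$ by $Z_{k+1}$ changes it by $\Op(\ell^C\sqrt\gamma)$, uniformly in $m$. After this replacement the predictable covariations converge to $t\langle\varphi_i,\varphi_j\rangle$, by \eqref{eq:design}. The $p$th absolute moments of the increments add up to $O(\ell^Cn^{1-p/2})$. The martingale FCLT gives the second claim.

The last claim follows from $\|H_k-Z_{k+1}\|_2\le C\sqrt\gamma$ for $k\ge b$ and the strong law of large numbers for $Z_kZ_k^\top$.
\end{proof}

\section{The efficient FCLT}\label{app:upper}
Define the rescaled constraint set
\[
\cC_n=\big\{z\mapsto\sqrt nF(\sqrt\gamma z):\ f^*+F\in\cF\big\}\subset\cG_{s-1}.
\]
The rescaling divides $F_j$ by $\eps_j$.

\begin{lemma}[Limit of the constraint set]\label{lem:set}
Under Assumptions~\ref{a1}--\ref{a4}, for every $K$ there is a deterministic sequence $\delta_n\to0$ such that, on $\Omega_n$, we have $0\in\cC_n$ and
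\begin{enumerate}
\item[(i)] $\dist(P,\cV_*)\le\delta_n$ for all $P\in\cC_n$ with $|P|\le K$;
\item[(ii)] $\dist(P,\cC_n)\le\delta_n$ for all $P\in\cV_*$ with $|P|\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Work on $\Omega_n$. Since $s\ge2$, we have $\ell^{3/2}\sqrt\gamma=o(h)$. So $|\Delta_k|\le2h$ and $|x(k\gamma)|\le3h$ for $\sigma\le k\le b$. For $f=f^*$, the sums in the definition of $\cF$ are at most $2\ell^{3/2}\sqrt\gamma+Cb\gamma h^s\le C\ell^2\sqrt\gamma$, and $|f^*(\theta_b+\cdot)|\le C$. Hence $0\in\cC_n$, and for $F\in\cG_{s-1}$,
\begin{align}
|F|=O(1),\quad\gamma\sum_{k=\sigma}^{b-1}|F(\Delta_k)|=o(\ell^4\sqrt\gamma)\quad&\Longrightarrow\quad f^*+F\in\cF,\label{eq:suff}\\
f^*+F\in\cF\quad&\Longrightarrow\quad|F|\le C\ell,\quad\max_{\sigma\le i<j\le b}\Big|\gamma\sum_{k=i}^{j-1}F(\Delta_k)\Big|\le C\ell^4\sqrt\gamma.\label{eq:nec}
\end{align}

(i) Let $P$ be the rescaling of $F$. For $j>D$, \eqref{eq:scales} and \eqref{eq:nec} give $|P_j|\le C\ell h^\beta\to0$. It remains to show that $\dist(F_D,\cI(\beta))=o(\eps_D)$. This is trivial if $\Delta_0=0$.

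Otherwise define $T$ by $|x(T)|=h/4$. Then $e^{-\lambda T}\asymp h$, $T=O(\ell)=o(b\gamma)$ and $\sigma\le\lceil T/\gamma\rceil$. For $u\le1$, the integral $\int_T^{T+u}F(x(t))dt$ differs from $\gamma\sum_{T\le k\gamma<T+u}F(\Delta_k)$ by at most $C|F|\ell^{3/2}\sqrt\gamma$. By \eqref{eq:nec},
\begin{equation}\label{eq:int}
\sup_{0\le u\le1}\Big|\int_T^{T+u}F(x(t))\,dt\Big|\le C\ell^4h^s.
\end{equation}
Using Assumption~\ref{a4}, choose $0<q<q'<\beta$ with $\cI(q)=\cI(\beta)$. Put $N=s-(\beta-q')/2$, so that $q'<N<s$. For $j<D$ we have $|F_j|\le K\sqrt\gamma\,\eps_D$. Lemma~\ref{lem:stable} and \eqref{eq:scales} now give
\[
\dist(F_D,\cI(\beta))\le CK\sqrt\gamma\,\eps_D+C\ell^4h^{N-q'}\le C\eps_D\big(K\sqrt\gamma+\ell^4h^{(\beta-q')/2}\big)=o(\eps_D).
\]

(ii) For each element of a basis of $\cI(\beta)$, choose a field as in the definition of $\cI(\beta)$. Its terms of degree at least $s$ can be dropped, because $\beta\le s$ and $D<s$. This gives a linear map $\mathcal T:\cI(\beta)\to\cG_{s-1}$ such that $\mathcal TP_D-P_D$ has only terms of degree above $D$, and $|\mathcal TP_D(x(t))|\le C|P_D||x(t)|^\beta$ for all $t\ge0$.

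For $P\in\cV_*$ with $|P|\le K$, let $F=\sum_{j<D}\eps_jP_j+\eps_D\mathcal TP_D$. Then $|F|\le CK$, and for $\sigma\le k<b$,
\[
|F(\Delta_k)|\le CK\big\{\sqrt\gamma+\eps_D(h^\beta+\ell^{3/2}\sqrt\gamma)\big\}\le CK\ell^{3/2}\sqrt\gamma.
\]
Since $b\gamma\le2\ell^2$, \eqref{eq:suff} applies. The rescaling of $F$ is within $CK\sqrt\gamma$ of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fclt}]
All remainders below are uniform in $\lfloor\tau n\rfloor\le m\le n$. Let $(\varphi_i)$ be an orthonormal basis of $\cV_*$.

\emph{Step 1: the fitted field.} Let $P$ be the rescaling of $F$. The criterion \eqref{eq:est} at $f^*+F$, minus its value at $f^*$, equals
\[
J_m(P)=\frac1n\sum_kw_kP(z_k)^\top\widehat S_m^{-1}P(z_k)-\frac2{\sqrt n}\sum_kw_kP(z_k)^\top\widehat S_m^{-1}\{\xi_{k+1}+\nabla G(\Delta_k)-f^*(\Delta_k)\}.
\]
The Taylor remainder contributes $\Op(\ell^C\sqrt n\gamma^{s/2})|P|=\op(1)|P|$, because $as>1$. By Lemma~\ref{lem:design}, uniformly in $P\in\cG_{s-1}$,
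\[
J_m(P)=J_m^\circ(P)+\op(1)(1+|P|^2),\qquad J_m^\circ(P)=\frac mn\langle P,P\rangle-2W_m(P).
\]
Let $\hat P_m\in\cC_n$ be the rescaling of $\hat f_m-f^*$. Since $J_m(\hat P_m)\le J_m(0)=0$, we have $|\hat P_m|=\Op(1)$. The minimizer of $J_m^\circ$ over $\cV_*$ is
\[
P_m^\circ=\frac nm\sum_iW_m(\varphi_i)\varphi_i=\Op(1).
\]
By Lemma~\ref{lem:set} there are $P_m'\in\cV_*$ and $P_m''\in\cC_n$ with $P_m'=\hat P_m+\op(1)$ and $P_m''=P_m^\circ+\op(1)$. Then
\[
\frac mn\langle P_m'-P_m^\circ,P_m'-P_m^\circ\rangle=J_m^\circ(P_m')-J_m^\circ(P_m^\circ)=J_m(\hat P_m)-J_m(P_m'')+\op(1)\le\op(1).
\]
Hence $\hat P_m=P_m^\circ+\op(1)$.

\emph{Step 2: its zero.} We have $\hat f_m(y)=f^*(y)+n^{-1/2}\hat P_m(y/\sqrt\gamma)$. On the ball $|y|\le2\ell\sqrt\gamma$,
\begin{equation}\label{eq:jac}
\nabla\hat f_m=A+O(\ell\sqrt\gamma)+\Op\big(\ell^s(n\gamma)^{-1/2}\big)=A+\op(1).
\end{equation}
So, with probability tending to one, $\hat f_m$ is the gradient of a strongly convex function on this ball. Since $\hat f_m(0)=\Op(n^{-1/2})$, it has exactly one zero there, equal to $-A^{-1}\hat f_m(0)+\op(n^{-1/2})$. This zero is within $\ell\sqrt\gamma$ of $\theta_b$, so it is $\hat\theta_m$. Therefore
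\begin{equation}\label{eq:linear}
\frac m{\sqrt n}\hat\theta_m=-A^{-1}\sum_i\varphi_i(0)W_m(\varphi_i)+\op(1),
\end{equation}
and Lemma~\ref{lem:design} gives \eqref{eq:fclt}.

\emph{Step 3: local alternatives.} In the Gaussian model let $(U_n)$ be a local alternative and $\phi_n=\nabla U_n$. The log likelihood ratio of $\PP_{U_n}$ to $\PP_0$ is
\begin{equation}\label{eq:lr}
\Lambda_n=\sum_{k<b+n}\phi_n(\Delta_k)^\top S^{-1}\xi_{k+1}-\frac12I_n,\qquad I_n=\sum_{k<b+n}|S^{-1/2}\phi_n(\Delta_k)|^2.
\end{equation}
Under $\PP_0$, the variable $\exp(\Lambda_n/2+I_n/8)$ has mean one, and contiguity makes $\Lambda_n$ bounded below in probability. Hence $I_n=\Op(1)$.

Let $F^n\in\cG_{s-1}$ be the Taylor polynomial of $\phi_n$ at $0$, and let $P^n$ be its rescaling. Both are deterministic, $|F^n|\le C$, and $|\phi_n(y)-F^n(y)|\le C|y|^s$. Therefore $n^{-1}\sum_{k\ge b}w_k|P^n(z_k)|^2=\Op(1)$, and \eqref{eq:design} shows that $|P^n|$ is bounded. By Cauchy--Schwarz, on $\Omega_n$,
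\[
\gamma\sum_{k=\sigma}^{b-1}|F^n(\Delta_k)|\le C\gamma\sqrt{bI_n}+Cb\gamma h^s=\Op(\ell^2\sqrt\gamma).
\]
By \eqref{eq:suff}, $P^n\in\cC_n$ with probability tending to one. Lemma~\ref{lem:set}(i) then gives $\dist(P^n,\cV_*)\to0$, so
\begin{equation}\label{eq:repro}
\sum_i\varphi_i(0)\langle\varphi_i,P^n\rangle=P^n(0)+o(1)=\sqrt n\,\phi_n(0)+o(1).
\end{equation}
Strong convexity gives $|\theta^*_{U_n}|\le C|\phi_n(0)|$. Since $\|\nabla\phi_n\|_\infty\to0$, expanding $\nabla(G+U_n)(\theta^*_{U_n})=0$ gives
\begin{equation}\label{eq:shift}
\theta^*_{U_n}=-A^{-1}\phi_n(0)+o(|\phi_n(0)|).
\end{equation}

By contiguity, \eqref{eq:design}, \eqref{eq:linear} and $\PP(\Omega_n)\to1$ remain valid under $\PP_{U_n}$. There $\xi_{k+1}=X_{k+1}+\phi_n(\Delta_k)$, so
\[
W_m(\varphi_i)=\widetilde W_m(\varphi_i)+\frac mn\langle\varphi_i,P^n\rangle+\op(1),
\]
where $\widetilde W_m$ is defined with $X_{k+1}$ in place of $\xi_{k+1}$. The martingale FCLT applies to $\widetilde W$ as in Lemma~\ref{lem:design}. Substituting in \eqref{eq:linear} and using \eqref{eq:repro} and \eqref{eq:shift} completes the proof.
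\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Let $\hat z=\hat\theta_n/\sqrt\gamma=\op(1)$. Up to a constant, the criterion defining $\hat f^{(j)}$ is $J_n(P)-2e_j^\top P(\hat z)$. Step 1 applies with $W_n(P)$ replaced by $W_n(P)+e_j^\top P(0)$. It shows that the $j$th column of $\widehat K$ converges in probability to $\sum_i\varphi_i(0)\varphi_i(0)^\top e_j$. By \eqref{eq:jac}, $\widehat A\to A$, and so $\widehat\Sigma\to\Sigma_*$. The coverage statement follows from \eqref{eq:fclt}, the continuous mapping theorem, and the continuity of the law of $\sup_{\tau\le t\le1}|B_1(t)|/\sqrt t$.
\end{proof}

\section{The lower bound}\label{app:lower}
We use the convolution and local asymptotic minimax theorems in the following form \citep[Theorems 3.11.2 and 3.11.5]{VW}. Let laws $\PP_{n,P}$ and parameters $\vartheta_n(P)\in\R^d$ be indexed by an inner product space with finite orthonormal basis $(\varphi_i)$. Suppose that under $\PP_{n,0}$,
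\begin{equation}\label{eq:lan}
\log\frac{d\PP_{n,P}}{d\PP_{n,0}}=W_n(P)-\frac12\langle P,P\rangle+\op(1),
\end{equation}
where $W_n$ is linear and $(W_n(\varphi_i))_i$ is asymptotically standard normal. Suppose also that $\sqrt n\{\vartheta_n(P)-\vartheta_n(0)\}\to\dot\vartheta(P)$ for a linear map $\dot\vartheta$. Then both conclusions of Theorem~\ref{thm:lower} hold within this family, with covariance $\sum_i\dot\vartheta(\varphi_i)\dot\vartheta(\varphi_i)^\top$.

By Assumption~\ref{a4}, Theorem~\ref{thm:lower} is a special case of the next result.

\begin{proposition}\label{prop:lan}
Suppose Assumptions~\ref{a1}--\ref{a3} hold and $G$ is $C^\infty$ near $\theta^*$. Let $\cV=\cG_{D-1}$, or let $1/a\notin\mathbb N$ and $\cV=\cG_{D-1}\oplus\cI(q)$ for some $q>\beta$. Then the conclusions of Theorem~\ref{thm:lower} hold with $\Sigma(\cV)$ in place of $\Sigma_*$.
\end{proposition}
\begin{proof}
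Since $\cI(q)$ is constant for $q\le D$, we may assume $q\ge1$.

\emph{Step 1: the perturbation.} Fix $P\in\cV$. For $j<D$ write $P_j=\nabla u_j$, with $u_j$ homogeneous of degree $j+1$. Let $\chi$ be smooth, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$.

If $P_D=0$, put $\Phi_n=0$. Otherwise choose a polynomial $u$ with $u(0)=0$ such that $\nabla u$ is $P_D$ plus terms of higher degree and $|\nabla u(x(t))|=O(|x(t)|^q)$. Take $V$ and $r_0$ from Lemma~\ref{lem:extend}, or $V=0$ and $r_0=1$ if $\Delta_0=0$, and put
\[
\Phi_n(y)=\chi(3y/r_0)\big\{u(y)-(1-\chi(y/h))V(y)\big\}.
\]
In both cases define
\[
U_n=\Upsilon_n+\eps_D\Phi_n,\qquad\Upsilon_n(y)=\chi(y/h)\sum_{j<D}\eps_ju_j(y).
\]

The numbers $\eps_jh^j$ increase with $j$, so $|\nabla^i\Upsilon_n|\le C\eps_{D-1}h^{D-i}=C\eps_Dh^{s+D-i}$. Put $\eta=\eps_Dh^{D-1}$. It tends to zero as a power of $n$, because $\eps_D=O(1)$ and $\eps_1=(n\gamma)^{-1/2}$. We obtain
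\begin{equation}\label{eq:ups}
\|\Upsilon_n\|_{C^{s+1}}\le C\eta,\qquad\|\nabla\Upsilon_n\|_\infty\le C\eta\sqrt\gamma.
\end{equation}

If $\Phi_n\ne0$, then $1/a\notin\mathbb N$, so $\beta<s$ and $\eps_D$ tends to zero as a power of $n$. Lemma~\ref{lem:extend} gives $|\nabla^i\Phi_n|\le C(1+h^{q+1-i})$. Hence $\|\Phi_n\|_{C^2}\le C$ and
\[
\eps_D\|\Phi_n\|_{C^{s+1}}\le C(\eps_D+h^{q-\beta})\to0.
\]
Thus $(U_n)$ is a perturbation.

\emph{Step 2: the burn-in does not detect it.} Away from the origin,
\[
\Phi_n(y)=\chi(3y/r_0)\big\{(u-V)(y)+\chi(y/h)V(y)\big\},
\]
and $u-V$ vanishes together with its gradient on the flow. Therefore $|\nabla\Phi_n(x(t))|\le Ch^q$ for all $t$. If $\Delta_0=0$, this holds because $\nabla\Phi_n(0)=0$. By \eqref{eq:scales},
\[
\eps_D|\nabla\Phi_n(\Delta_k)|\le C\sqrt\gamma\,h^{q-\beta}+C\eps_D|\Delta_k-x(k\gamma)|.
\]
With \eqref{eq:ups} and Lemma~\ref{lem:track}, this yields
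\[
\sum_{k<b}\E_0|\nabla U_n(\Delta_k)|^2\le Cb\gamma\big\{\eta^2+(h^{2(q-\beta)}+\eps_D^2\ell^2)\mathbf1\{P_D\ne0\}\big\}\to0.
\]
So the terms with $k<b$ contribute $\op(1)$ to \eqref{eq:lr}.

\emph{Step 3: the remaining iterates.} In the Gaussian model the update contracts by the factor $1-\mu\gamma$. So $z_k$ is a Lipschitz function of $(X_1,\ldots,X_k)$, with constant at most $\{\gamma\sum_{j\ge0}(1-\mu\gamma)^{2j}\}^{1/2}\le\mu^{-1/2}$. Gaussian concentration and \eqref{eq:mom} give $\PP_0(|z_k|>\ell/4)\le e^{-\ell^2/C}$ for $k\ge b$. By a union bound, with probability tending to one, $w_k=1$ and $|\Delta_k|\le h$ for all $b\le k<b+n$.

For $|\sqrt\gamma z|\le h$, the field $\sqrt n\,\nabla U_n(\sqrt\gamma z)$ is a polynomial of bounded degree whose coefficients converge to those of $P$. By Lemma~\ref{lem:design} and Step 2, \eqref{eq:lr} takes the form \eqref{eq:lan}. Le Cam's first lemma gives mutual contiguity, so $(U_n)$ is a local alternative.

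Finally $\nabla U_n(0)=n^{-1/2}P(0)$, and \eqref{eq:shift} gives $\sqrt n\,\theta^*_{U_n}\to-A^{-1}P(0)$. The covariance in the H\'ajek--Le Cam theorems is therefore $\Sigma(\cV)$.
\end{proof}

\section{Explicit covariances and generic initializations}\label{app:generic}
Choose a matrix $\mathsf C$ with $\mathsf C^\top\Gamma\mathsf C=I_d$ and $\mathsf C^\top S^{-1}\mathsf C=\diag(\omega_1,\ldots,\omega_d)$. Let $P^\alpha(z)=\nabla_z\He_\alpha(\mathsf C^\top z)$, where $\He_\alpha$ is the product of probabilists' Hermite polynomials. The fields $P^\alpha$ with $1\le\sum_i\alpha_i\le j+1$ span $\cG_j$.

\begin{lemma}\label{lem:hermite}
If $\cV=\operatorname{span}\{P^\alpha:\alpha\in\mathcal A\}$ for a finite set $\mathcal A$, then the eigenvalues of $\Sigma^{-1}\Sigma(\cV)$ are
\[
r_i=\sum_{m\in\mathbb N_0^d:\ 2m+e_i\in\mathcal A}\frac{(2m_i+1)\omega_i}{\omega_i+2m^\top\omega}\prod_{l=1}^d\binom{2m_l}{m_l}4^{-m_l},\qquad1\le i\le d.
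\]
More precisely, $\Sigma(\cV)=A^{-1}\mathsf C\diag(r_i/\omega_i)\mathsf C^\top A^{-1}$.
\end{lemma}
\begin{proof}
Under $\nu$, the vector $\mathsf C^\top z$ is standard normal. From $\partial_i\He_\alpha=\alpha_i\He_{\alpha-e_i}$ we see that the $P^\alpha$ are orthogonal, with $\langle P^\alpha,P^\alpha\rangle=\alpha!\,\alpha^\top\omega$. Also $P^\alpha(0)=0$ unless $\alpha=2m+e_i$ for some $m$ and $i$, and then $P^\alpha(0)=(2m_i+1)\He_{2m}(0)\mathsf Ce_i$. Since $\He_{2m}(0)^2/(2m)!=\prod_l\binom{2m_l}{m_l}4^{-m_l}$, summation gives the formula for $\Sigma(\cV)$. The eigenvalues follow from $S=\mathsf C\diag(1/\omega_i)\mathsf C^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Write $\alpha\cdot\lambda=\sum_i\alpha_i\lambda_i$ and $\deg\alpha=\sum_i\alpha_i$. The theorem of \citet{Stern} states that a $C^\infty$ vector field with linear part $-A$, where $A\succ0$ and $\lambda_i\ne\alpha\cdot\lambda$ whenever $\deg\alpha\ge2$, is conjugate near $0$ to its linear part by a $C^\infty$ diffeomorphism $\Psi(y)=y+O(|y|^2)$. Rational independence implies this hypothesis. Hence $\Psi_i(x(t))=c_ie^{-\lambda_it}$ for large $t$.

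The time-$j$ maps of the flow are $C^1$ diffeomorphisms. So the initial points for which some $c_i=0$ lie in a countable union of $C^1$ hypersurfaces, which is a null set. When $d=1$, the only such point is $\theta^*$. From now on all $c_i\ne0$, and therefore $|x(t)|\asymp e^{-\lambda_1t}$.

(i) For a smooth function $u$, let $\sum_\alpha u_\alpha y^\alpha$ be the Taylor series of $\tilde u=u\circ\Psi^{-1}$. The lowest order homogeneous parts of $u$ and $\tilde u$ agree, and $|\nabla u(y)|\asymp|\nabla\tilde u(\Psi(y))|$ near $0$. Along the flow, $\partial_i\tilde u$ has the asymptotic expansion
\[
\sum_{\alpha:\ \alpha_i>0}\alpha_iu_\alpha c^{\alpha-e_i}e^{-(\alpha\cdot\lambda-\lambda_i)t},
\]
whose rates are distinct. So $|\nabla u(x(t))|=O(|x(t)|^q)$ if and only if $u_\alpha=0$ for all nonzero $\alpha$ with $q(\alpha)<q$. This proves that $\cI(q)$ is contained in the stated span. For the reverse inclusion, let $q(\alpha)\ge q$ and take for $u$ a Taylor polynomial of $\Psi^\alpha$ of sufficiently high degree.

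(ii) If $\deg\alpha=D+1$, then $q(\alpha)\le D\kappa$. So $\cI(q)=\{0\}$ for $q>D\kappa$, Assumption~\ref{a4} holds, and $\cV_*=\cG_{D-1}$.

Now let $G_n=G+U_n$ for an arbitrary perturbation. The eigenvalues of $A$ are simple. After rigid changes of coordinates that converge to the identity, $G_n$ therefore has minimizer $0$ and Hessian $A_n=\diag(\lambda_{n,i})\to A$. The constants of strong convexity, Lipschitz continuity and the Taylor remainder are uniform in $n$. Thus Appendix~\ref{app:sgd}, Lemma~\ref{lem:set}(ii) for $\cG_{D-1}$, and Steps 1 and 2 of the proof of Theorem~\ref{thm:fclt} apply to $G_n$ unchanged. It remains to prove Lemma~\ref{lem:set}(i) for the flow $x_n$ of $G_n$. That is, we must deduce $|F_D|=o(\eps_D)$ from $|F|\le C\ell$ and \eqref{eq:int}.

For $2\le\deg\alpha<s$, the numbers $\alpha\cdot\lambda_n-\lambda_{n,i}$ stay away from zero. Solving for the coefficients degree by degree gives a unique polynomial map $\Psi_n(y)=y+O(|y|^2)$ of degree below $s$ with
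\[
\nabla\Psi_n(y)\nabla G_n(y)=A_n\Psi_n(y)+O(|y|^s),
\]
uniformly in $n$ and on bounded sets. These maps converge to the Taylor polynomial of $\Psi$.

We have $|x_n(t)|\le Ce^{-\mu t/2}$ and $\frac d{dt}\log|x_n|\le-\lambda_{n,1}+C|x_n|$, so $|x_n(t)|\le Ce^{-\lambda_{n,1}t}$. Hence
\[
\frac d{dt}\big\{e^{\lambda_{n,i}t}\Psi_{n,i}(x_n(t))\big\}=O\big(e^{-(s\lambda_{n,1}-\lambda_{n,i})t}\big).
\]
The right side decays at a uniform exponential rate, because $\kappa<\beta\le s$. It follows that
\[
\Psi_{n,i}(x_n(t))=c_{n,i}e^{-\lambda_{n,i}t}+O(e^{-s\lambda_{n,1}t}).
\]
Since $x_n(t)\to x(t)$ for each $t$, we have $c_{n,i}\to c_i\ne0$. In particular, the time $T$ with $|x_n(T)|=h/4$ satisfies $e^{-\lambda_{n,1}T}\asymp h$.

Write $F(y)=\sum_{\deg\alpha<s}\tilde F_\alpha\Psi_n(y)^\alpha+O(|F||y|^s)$. Then $|F_D|\le C\max_{\deg\alpha\le D}|\tilde F_\alpha|$, and
\[
F(x_n(t))=\sum_{\deg\alpha<s}\tilde F_\alpha c_n^\alpha e^{-(\alpha\cdot\lambda_n)t}+O(|F|e^{-s\lambda_{n,1}t}).
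\]
The exponentials in this sum converge on $[0,1]$ to linearly independent functions. So \eqref{eq:int} implies $|\tilde F_\alpha|e^{-(\alpha\cdot\lambda_n)T}\le C\ell^4h^s$ for every $\alpha$. Therefore
\[
|F_D|\le C\ell^4h^{s-D\lambda_{n,d}/\lambda_{n,1}}=o(h^{s-\beta})=o(\eps_D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $2\le1/a<3-2\kappa/s$, then $D=2$ and $\beta>2\kappa$. Theorem~\ref{thm:generic}(ii) applies, and $\Sigma(\cG_1)=\Sigma$.

Now let $1/a>\max\{2,\,3-2\kappa/s\}$. If $D\ge3$, take $\cV=\cG_{D-1}$ in Proposition~\ref{prop:lan}. If $D=2$, then $1/a\notin\mathbb N$ and $\beta<2\kappa=q(3e_d)$, and we take $\cV=\cG_1\oplus\cI(2\kappa)$. In both cases $\cV$ contains $\nabla y_d^3$, which vanishes at $0$ and has nonzero mean under $\nu$. By \eqref{eq:iff}, the matrix $\Sigma(\cV)-\Sigma$ is positive semidefinite and nonzero. A convolution of $N(0,\Sigma(\cV))$ with another law cannot then equal $N(0,\Sigma)$.
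\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discard}]
Let $b'=\lceil3\log(1/\gamma)/(\mu\gamma)\rceil$. Under any perturbation, $G+U_n$ is $(\mu/2)$-strongly convex for large $n$. Two runs with the same noise, started at $\theta_0$ and at $\theta^*$, are thus within $C(1-\mu\gamma/2)^{b'}\le C\gamma^{3/2}$ of each other at time $b'-1$. The next transition is Gaussian with covariance $\gamma^2S$. So the two laws of $(\theta_k)_{k\ge b'}$ are within $C\sqrt\gamma$ in total variation. The loss is bounded, and we may therefore assume that $\theta_0=\theta^*$.

If $2<1/a<3$, Proposition~\ref{prop:lan} applies with $\cV=\cG_2$. If $1/a\ge3$, it applies with $\cV=\cG_{D-1}\supset\cG_2$. By Anderson's lemma, in both cases the lower bound is at least $\E\,\mathcal L(N(0,\Sigma(\cG_2)))$.

For $\cG_2$, Lemma~\ref{lem:hermite} gives
\[
r_i=\frac32+\frac12\sum_{l\ne i}\frac{\omega_i}{\omega_i+2\omega_l}\ge\frac32.
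\]
The inequality $\frac{\omega_i}{\omega_i+2\omega_l}+\frac{\omega_l}{\omega_l+2\omega_i}\ge\frac23$ is equivalent to $(\omega_i-\omega_l)^2\ge0$. Summing it over pairs gives
\[
\frac1d\sum_{i=1}^dr_i\ge\frac32+\frac{d-1}6=\frac{d+8}6.\qedhere
\]
\end{proof}

\end{document}
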